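# When the Loop Can Be Closed: Critical Missing Fractions for Nonlinear and Multimodal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of every training input can be hidden before a model of the complete input becomes impossible to learn? We answer this for models that add the embeddings of several modalities and apply an analytic head $F$, with noisy labels and an unknown input distribution. For any family of masks satisfying a rank condition, we prove a dichotomy. Either an exponential gain turns the prediction residual into a sum of observable terms, or every function uniformly close to the truth explains the masked data exactly. The second alternative holds for every input density bounded above and below. The critical missing fraction is $1/N(F)$, where $N(F)$ is the least number of frequencies needed to write $F$ as a ratio of exponential polynomials. It equals $1$ for rational heads and $2^{-r}$ for a tanh layer of width $r$. It equals $0$ for probit, GELU and softplus units, and for a tanh layer followed by a sigmoid. Below the threshold, almost every input density identifies the model.

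## 1 Introduction

Pylorof and Garcia (2026) treat training with missing inputs as a feedback system. They precondition masked gradients by a running Gramian, and bound the parameter error in terms of a residual mismatch that is assumed bounded. Their target is the model of the *complete* input, even when no complete input is ever seen: one experiment trains a small network with four of six sensing groups hidden in every sample. They raise, but do not settle, the question of whether the target can be learned at all.

We study that question for
$$
f(x)=F(s(x)),\qquad s(x)=\varphi_1(x_1)+\dots+\varphi_d(x_d)\in\mathbb R^r. \tag{1}
$$
Here $x_i$ is a modality or a single feature, $\varphi_i$ is its encoder, and $F$ is a real-analytic head. Concatenating embeddings and applying a dense layer produces such a sum. Thus (1) includes generalized linear models, smooth multilayer perceptrons and late-fusion networks.

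The answer is governed by one integer attached to the head, its frequency number $N(F)$. For generic weights, learning requires $N(F)$ masks whose hidden sets are pairwise disjoint. With fewer, a whole sup-norm ball of regression functions generates exactly the same stream of observations. If each sample hides $m$ of the $d$ modalities, the transition occurs at $m/d=1/N(F)$.

| Head $F$ | $N(F)$ | Critical missing fraction |
|---|---|---|
| Polynomial or rational | $1$ | $1$ |
| Logistic or exponential link | $2$ | $1/2$ |
| $r$ tanh, sigmoid or SiLU units with linear output | $2^r$ | $2^{-r}$ |
| Probit, GELU or softplus units with linear output | $\infty$ | $0$ |
| Tanh layer followed by a sigmoid | $\infty$ | $0$ |

*Table 1. Critical fractions, as made precise in Corollary 1. Output weights are nonzero.*

Section 2 illustrates the mechanism, and Section 3 fixes the definitions. Section 4 constructs learning rules from an exponential gain. Section 5 contains the main results, Theorems 1 and 2, which show that no method can succeed where such a gain does not exist.

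## 2 A failure that no optimizer can repair, and a first defense

### 2.1 Two models with one data stream

Take six binary modalities, of which two are visible in each sample. Let $S=\sum_i x_i$, and let $x$ be uniform given $S$. Consider two laws.

| | Label $0$ | Label $1$ |
|---|---|---|
| $y=\mathbf 1\{S\ge3\}$ | $S=0,2$ with masses $\frac18,\frac38$ | $S=3,5$ with masses $\frac18,\frac38$ |
| $y=\mathbf 1\{S\ge4\}$ | $S=1,3$ with masses $\frac38,\frac18$ | $S=4,6$ with masses $\frac38,\frac18$ |

Under both laws, the integrals of $(1,S,S^2)$ are $(4,6,12)/8$ on label $0$ and $(4,18,84)/8$ on label $1$. The probability of a pattern on two coordinates is quadratic in $S$. The two masked streams therefore have the same law.

The example survives smoothing. Replace the rules by $\sigma(K(S-\frac52))$ and $\sigma(K(S-\frac72))$, for any link $\sigma$ increasing from $0$ to $1$. Matching the moments imposes six linear equations on eight masses. At $K=\infty$ these form two Vandermonde blocks of total rank six, so a nearby positive solution exists for large $K$. Both Bayes errors tend to zero. Because the laws disagree at $S=3$, every learner has error at least $1/16-o(1)$ under one of them.

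### 2.2 A gain that makes the residual observable

Let $\sigma$ be logistic, and split the score as $s=s_A+s_B$ over complementary groups of modalities. Then
$$
e^{-s_A}(1+e^s)\,\bigl(y-\sigma(s)\bigr)=y\,e^{-s_A}-(1-y)\,e^{s_B}. \tag{2}
$$
The left side is the full-input residual times a positive gain. On the right, the first term can be evaluated when $B$ is hidden, and the second when $A$ is hidden. The mean of the left side can therefore be estimated without a complete sample.

Exponential reweighting of the logistic residual is a known device (Section 6.2). With two hidden units, clearing denominators leaves four exponentials, and the same device needs four disjoint groups. We will show that this growth is unavoidable.

## 3 Views, regular laws and frequency numbers

Let $x\in X=X_1\times\dots\times X_d$, where each $X_i\subset\mathbb R^{n_i}$ is bounded and open. Samples are drawn independently from a law $\mu$ on $X\times\mathbb R$ with $\mathbb E|y|<\infty$. Its regression function is $\mathbb E[y\mid x]$. In (1), the encoders are bounded Borel maps and $F$ is real analytic on $\mathbb R^r$.

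Fix a nonempty family $\mathcal H$ of nonempty subsets of $[d]=\{1,\dots,d\}$. At time $t$, the learner sees a set $H_t\in\mathcal H$, the label, and the modalities outside $H_t$. An adversary may choose $H_t$ using the observed past and independent randomness.

- **Views.** The views of $\mu$ are the laws of $(x_{H^c},y)$ for $H\in\mathcal H$. Laws with the same views generate identically distributed streams.

- **Local functions.** A function of $x$ is *local* if it is a finite sum of bounded Borel functions, each independent of $x_H$ for some $H\in\mathcal H$. We call $f$ *resolvable* if $h$ and $hf$ are both local for some $h$ that is not almost everywhere zero. The views then determine $\mathbb E[h(x)(y-f(x))]$. Complex $h$ is allowed, since its real or imaginary part serves equally well.

- **Regular laws.** A law is *regular* if $x$ has a bounded density $p$ and
$$
\mu\ \ge\ c\,dx\otimes(\kappa_0+\kappa_1) \tag{3}
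$$
for some $c>0$ and probability measures $\kappa_0,\kappa_1$ with distinct finite means. If $p$ is bounded above and below, this covers binary labels with probabilities bounded away from $0$ and $1$. It also covers a bounded regression function with additive Gaussian noise.

- **Identified set.** $\mathcal I(\mu)$ is the set of bounded Borel regression functions of regular laws that have the same views as $\mu$.

- **Frequency number.** A *representation* of $F$ is an identity $QF=P$ with $Q\not\equiv0$ and
$$
P(s)=\sum_{j=1}^N P_j(s)e^{\lambda_j\cdot s},\qquad Q(s)=\sum_{j=1}^N Q_j(s)e^{\lambda_j\cdot s}. \tag{4}
$$
Here $\lambda_j\in\mathbb C^r$, and $P_j,Q_j$ are complex polynomials of degree at most $e_j$. Such sums are called exponential polynomials. Let $N(F)$ be the least possible $N$, or $\infty$ if there is no representation.

- **Mask counts.** Let $\nu(\mathcal H)$ be the largest number of pairwise disjoint members of $\mathcal H$. Write $\mathcal H_G$ for the members contained in $G\subset[d]$. A *transversal* of a family is a set meeting all its members. Let $\tau(G)$ be the least size of a transversal of $\mathcal H_G$.

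We say that $F$ **splits over** $\mathcal H$ if it has a representation for which there are disjoint groups $G_1,\dots,G_N\subset[d]$ with $\tau(G_j)>e_j$.

If $\mathcal H$ consists of all sets of size $m$, then $\nu(\mathcal H)=\lfloor d/m\rfloor$ and $\tau(G)=\max(|G|-m+1,0)$. Splitting then means that $\sum_j(m+e_j)\le d$ for some representation.

## 4 Learning through a resolving gain

### 4.1 The gain

**Lemma 1 (resolving gain).** *Suppose $F$ splits over $\mathcal H$, and put*
$$
\Gamma(x)=\exp\Bigl(-\sum_{j}\sum_{i\in G_j}\lambda_j\cdot\varphi_i(x_i)\Bigr),\qquad h=\Gamma\,Q(s). \tag{5}
$$
*Then $h$ and $hf$ are local, and each of their terms ignores a hidden set inside one of the groups. If $\tau(G_j)>e_j+1$ for all $j$, this remains true after multiplication by a bounded function of one modality.*

*Proof.* We have $hf=\Gamma P(s)$. The function $\Gamma e^{\lambda_j\cdot s}$ does not depend on $x_{G_j}$. Expand $P_j(s)$ and $Q_j(s)$ into products that each involve at most $e_j$ modalities. Since $\tau(G_j)>e_j$, each product misses some member of $\mathcal H_{G_j}$. The last claim follows by allowing one more modality. ∎

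### 4.2 Identification for almost every input density

**Assumption 1 (parametric class).** *The models $f_w=F_w(s_w)$ have the form (1), with $w$ in an open set $\mathcal W\subset\mathbb R^k$. Each head has a representation $Q_wF_w=P_w$ with $N$ terms of degree at most $e$. The coefficients, the frequencies and the encoders (in sup norm) are locally Lipschitz in $w$. For each $w$, $Q_w(s_w(x))\ne0$ for almost every $x$.*

We define "almost every density" through a random perturbation. Let $p_0$ be any density bounded above and below. Choose bounded functions $u_n$ of integral zero whose span is dense in the mean-zero subspace of $L^2(X)$. Scale them so that $\sum_n\|u_n\|_\infty<\inf p_0$; this sum may be arbitrarily small. Put
$$
p_\theta=p_0+\sum_n\theta_nu_n,\qquad \theta_n\text{ independent and uniform on }[-1,1]. \tag{6}
$$

**Proposition 1 (generic identification).** *Let Assumption 1 hold. Suppose there are disjoint groups $G_1,\dots,G_N$ with $\tau(G_j)>e$ that leave out at least one modality. Fix $w^*\in\mathcal W$. For almost every $\theta$, the following holds. If $\mu$ has input density $p_\theta$ and regression function $f_{w^*}$, and some law with the same views has regression function $f_w$, then $f_w=f_{w^*}$ almost everywhere.*

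*Proof.* See Appendix A.1.

### 4.3 Learning under every input law

A positive gain removes the need for a generic density.

**Assumption 2 (recurrent views).** *Time is divided into windows of length $T$. Every member of $\mathcal H$ that lies inside one of the chosen groups occurs in every window.*

We estimate the mean of a term that ignores $x_H$ by evaluating it on the first sample of the window with hidden set $H$.

**Proposition 2 (distribution-free learning).** *Let Assumption 1 hold with real coefficients and frequencies. Let $\mathcal W_0\subset\mathcal W$ be compact, with $Q_w(s_w(x))$ bounded below by a positive constant on $\mathcal W_0\times X$. Suppose there are $N^3$ disjoint groups with $\tau>3e$, and let Assumption 2 hold. There is an estimator $\hat w_n$, based on $n$ windows, such that*
$$
\mathbb E\|f_{\hat w_n}-f_{w^*}\|^2_{L^2(\mu)}=O(n^{-1/2})
$$
*for every law with $\mathbb Ey^2<\infty$ and regression function $f_{w^*}$, $w^*\in\mathcal W_0$.*

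*Proof.* See Appendix A.2.

### 4.4 A closed-loop update for monotone links

Let $f_w(x)=\sigma(\langle w,x\rangle)$ with $\sigma'>0$. Suppose $\sigma$ has a representation with real coefficients, real frequencies and $Q>0$. Suppose also that there are disjoint groups with $\tau(G_j)>e_j+1$. By Lemma 1, the vector
$$
\Psi(w;x,y)=x\,h_w(x)\bigl(y-f_w(x)\bigr)
$$
is a sum of observable terms. Let $\hat\Psi_n$ be its estimate at $w_n$ from window $n$. For a compact convex set $\mathcal W_0$ containing $w_0$ and $w^*$, update
$$
w_{n+1}=\operatorname{Proj}_{\mathcal W_0}\bigl(w_n+\eta_n\hat\Psi_n\bigr). \tag{7}
$$

**Proposition 3 (input-to-state bound).** *Let Assumption 2 hold. Suppose $\mathbb E[xx^{\mathsf T}]\succ0$, $\mathbb Ey^2<\infty$ and $|\mathbb E[y\mid x]-f_{w^*}(x)|\le\delta$. There are constants $\alpha,L,B>0$, independent of the mask schedule, such that a constant step $\eta\le1/\alpha$ gives*
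$$
\mathbb E\|w_n-w^*\|^2\le(1-\eta\alpha)^n\|w_0-w^*\|^2+\frac{\eta B^2}{\alpha}+\frac{L^2\delta^2}{\alpha^2}.
$$
*With $\eta_n=2/(\alpha(n+2))$ and $n\ge1$, the first two terms are replaced by $4B^2/(\alpha^2(n+1))$.*

*Proof.* See Appendix A.3.

The disturbance $\delta$ measures model misspecification alone. Missing inputs create no bias.

## 5 Identifiability analysis

To make a wrong model fit the data, one must change the data law along directions that no view detects. These directions form the space
$$
\mathcal Z=\Bigl\{a\text{ bounded and Borel on }X:\ \int a\,dx_H\equiv0\text{ for all }H\in\mathcal H\Bigr\}.
$$
If $a\in\mathcal Z$ is added to $p$ and $b\in\mathcal Z$ is added to $fp$, the regression function becomes $g$ exactly when
$$
b-ga=(g-f)\,p. \tag{8}
$$
We treat (8) as a control problem with inputs $a$ and $b$. As in the Hautus test for linear systems, the only obstructions are exponential modes.

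### 5.1 Exponential modes

Let $V_i\subset\mathbb R^r$ be the span of the differences $\varphi_i(x_i)-\varphi_i(x_i')$.

**Assumption 3 (spanning hidden sets).** *Each $\varphi_i$ is smooth near some point at which its derivative has range $V_i$. For every $H\in\mathcal H$, $\sum_{i\in H}V_i=\mathbb R^r$.*

The first condition holds for every affine encoder. It also holds for any encoder, including a ReLU network, that is smooth and of rank $r$ near one point. For generic affine encoders, the second condition says that every mask hides at least $r$ scalar features.

For $\zeta_1,\dots,\zeta_d\in\mathbb C^r$, consider the constant-coefficient system
$$
\prod_{i\in I}\bigl(v_i\cdot\nabla-v_i\cdot\zeta_i\bigr)\,q=0\qquad\text{for all transversals $I$ of $\mathcal H$ and all }v_i\in V_i. \tag{9}
$$
A **mode** is a choice of $\zeta$ together with a representation $QF=P$ in which both $P$ and $Q$ solve (9).

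**Lemma 2 (spectrum of a mode).** *Under Assumption 3, every formal power series solving (9) is the Taylor series of an exponential polynomial. For each of its frequencies $\lambda$, the set*
$$
G_\lambda=\{i:(\lambda-\zeta_i)\cdot v=0\text{ for all }v\in V_i\}
$$
*contains a member of $\mathcal H$. If every $V_i=\mathbb R^r$, the coefficient of $e^{\lambda\cdot s}$ has degree less than $\tau(G_\lambda)$.*

*Proof.* See Appendix A.4.

### 5.2 Solving the control problem

Let $\partial_{i,v}$ differentiate with respect to the $i$th embedding, in direction $v\in V_i$. On functions of $s$ it acts as $v\cdot\nabla$.

**Lemma 3 (Bézout identity).** *Let Assumption 3 hold, and suppose there is no mode. Let $\mathcal H_U\neq\emptyset$ and $s_0\in\mathbb R^r$. There is a finite operator identity*
$$
1=\sum_l\bigl(R_lD_l+R_l'D_lF\bigr). \tag{10}
$$
*Here $F$ acts by multiplication, and each $D_l$ is a product $\prod_{i\in I}\partial_{i,v_i}$ over a transversal $I\subset U$ of $\mathcal H_U$. The operators $R_l,R_l'$ are polynomials in the $\partial_{i,v}$, $i\in U$, with coefficients analytic in $s$ near $s_0$.*

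*Proof.* See Appendix A.5.

Transposing (10) handles smooth, compactly supported right-hand sides. The right side of (8) is only bounded, and the solution must be bounded to keep the new law positive. The next lemma removes this loss of derivatives.

**Lemma 4 (bounded solutions).** *Let Assumption 3 hold, and suppose there is no mode. There is $C_0$ with the following property. If $g$ and $\rho$ are bounded Borel functions and $\|g-f\|_\infty\le1/(2C_0)$, then $\rho=b-ga$ for some $a,b\in\mathcal Z$ with $\|a\|_\infty,\|b\|_\infty\le2C_0\|\rho\|_\infty$.*

*Proof.* See Appendix A.6.

### 5.3 The dichotomy and the critical fraction

**Theorem 1 (dichotomy).** *Let $f$ have the form (1), and let Assumption 3 hold. Exactly one of the following occurs.*

*(a) There is a mode, and $f$ is resolvable with gain $h=Q(s)\exp(-\sum_i\zeta_i\cdot\varphi_i)$. For every regular law $\mu$ with regression function $f$, the set $\mathcal I(\mu)$ contains no sup-norm ball about $f$.*

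*(b) The function $f$ is not resolvable. For every regular law $\mu$ with regression function $f$, there are $\varepsilon,C>0$ such that every Borel $g$ with $\|g-f\|_\infty<\varepsilon$ is the regression function of a regular law $\mu_g$ with the same views as $\mu$. Moreover,*
$$
\Bigl|\frac{d\mu_g}{d\mu}-1\Bigr|\le C\|g-f\|_\infty. \tag{11}
$$

*Proof.* See Appendix A.7.

In case (b), an infinite stream cannot exclude any sufficiently small change of the parameters. The next theorem decides between the two cases by counting.

**Theorem 2 (counting rule).** *Let Assumption 3 hold.*

*(i) If every $V_i=\mathbb R^r$, then case (a) occurs if and only if $F$ splits over $\mathcal H$.*

*(ii) If $N(F)=\infty$, then case (b) occurs.*

*(iii) Suppose $\nu(\mathcal H)<N(F)<\infty$. Let $\Lambda$ be the additive group generated by the frequencies of one representation of $F$. If no nonzero element of $\Lambda$ annihilates any $V_i$, then case (b) occurs.*

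*Proof.* See Appendix A.8.

Since $\Lambda$ is countable, the condition in (iii) holds for almost all affine encoders.

**Corollary 1 (critical missing fraction).** *Consider the models $F(Wx+b_0)$ with $W$ of rank $r$. Let $\mathcal H$ consist of all sets of $m\ge r$ modalities, and write $N=N(F)$.*

*(i) If $m>d/N$, then for almost every $W$ and every regular law with this regression function, all nearby models belong to the identified set.*

*(ii) If $F$ has a representation with $N<\infty$ terms of degree at most $e$, and $m<d/N-e$, then each model is identified for almost every input density, in the sense of (6).*

*Proof.* In (i), $\nu(\mathcal H)=\lfloor d/m\rfloor<N$, and Assumption 3 holds for almost every $W$. Apply Theorem 2. In (ii), there is room for $N$ groups of size $m+e$ and one further modality. Apply Proposition 1. ∎

A limited supply of complete samples does not remove the obstruction.

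**Corollary 2 (few complete samples).** *In case (b), suppose that the stream contains at most $n$ complete samples and any number of masked ones. For $\|g-f\|_\infty<\varepsilon$, its laws under $\mu$ and $\mu_g$ are within total variation $C\sqrt n\,\|g-f\|_\infty$.*

*Proof.* In the chain rule for relative entropy, a masked sample contributes zero. By (11), a complete sample contributes at most $C^2\|g-f\|_\infty^2$. Apply Pinsker's inequality. ∎

Thus unlimited masked data cannot improve the $n^{-1/2}$ rate set by the complete samples.

### 5.4 Special cases

Appendix A.9 verifies the frequency numbers in Table 1.

**One hidden layer.** For $F(s)=v_0+\sum_{j\le r}v_j\tanh s_j$, each additional unit halves the critical fraction. Proposition 2 learns these networks, including their output weights, under every input law when $m\le8^{-r}d$.

**Single-index models.** Suppose a monotone link has a shortest representation of the kind required in Section 4.4. Then (7) converges whenever $N(m+e+1)\le d$, so the fraction $1/N$ is attained without a genericity assumption. The probit link is at the other extreme. If all weights are nonzero, hiding one feature in each sample destroys identification under every regular law, however large $d$ is.

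**Four of six modalities hidden.** Any two hidden sets intersect in this design, so $\nu(\mathcal H)=1$. Pylorof and Garcia use it with logistic regression and with a tanh layer followed by a sigmoid. For generic weights, both models fall under case (b). Yet in the logistic case the expected masked Gramian, summed over the masks, is positive definite. Excitation of all parameter directions therefore does not imply learnability. This concerns their mask design under regular laws, and does not contradict their conditional bound or their measurements.

### 5.5 Limits of the results

The radius $\varepsilon$ is not estimated and can be small, although Section 2.1 shows that exact ambiguity can also be large. The constants in Section 4 can grow exponentially with $d$.

Corollary 1 leaves identification undecided for $d/N-e\le m\le d/N$. For tanh layers, the critical fraction for learning under *every* law is located only between $8^{-r}$ and $2^{-r}$.

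Theorem 1 does not cover noiseless labels or nonanalytic heads. It models only the conditional mean, which for binary labels is the entire conditional law. Knowledge of the input law, or of the form of a real-valued noise, can restore identification.

## 6 Related work

### 6.1 Limited attribute observation

Ben-David and Dichterman (1998) introduced learning from a bounded number of attributes per example. For linear prediction with squared loss, two attributes suffice and one does not (Cesa-Bianchi et al., 2011). Bullins et al. (2016) proved precision limits for the absolute and hinge losses by constructing indistinguishable distributions. Section 2.1 follows that tradition. Theorems 1 and 2 apply to every regular law, and classify nonlinear heads and mask families together.

### 6.2 Random erasures and corrected scores

Huang and Wang (2001) reweight the logistic residual by exponentials to handle measurement error. Choudhury et al. (2026) use an exponential factorization for logistic regression with missing covariates. Identity (2) rests on the same idea. Kou et al. (2026) determine the sample complexity of margin halfspaces under independent erasures, using moment matching for the lower bound. Under independent erasures, complete samples have positive probability, so identification is automatic and the question concerns rates.

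### 6.3 Semiparametric identification

The closest analogue of our dichotomy that we know is in panel data. Chamberlain (2010) showed that, with two periods and bounded covariates, only the logistic link identifies a fixed-effects binary model. Using the functional differencing of Bonhomme (2012), Davezies et al. (2020) found moment conditions over more periods when the odds are sums of exponentials. Their nuisance is a latent individual effect, whereas ours is the unseen dependence between modalities.

### 6.4 Controllability and algebraic solvability

Testing controllability on exponential modes goes back to Hautus (1969), among others. Inverting an underdetermined differential operator by another differential operator is the algebraic solvability of Gromov (1986), used in control by Coron and Lissy (2014). Lemma 3 applies these ideas to masks. Lemma 4 uses averaging projections of the kind introduced by Hoeffding (1948). The notion of genericity in (6) follows Hunt et al. (1992).

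## 7 Conclusion

Whether a full-input model can be learned from incomplete samples depends on the head and on which modalities are hidden together. For the analytic fusion models studied here, either an exponential gain makes the residual observable, or the data cannot distinguish the truth from any nearby function. The resulting critical fraction $1/N(F)$ can be computed before training and limits every optimizer and imputation method. A natural next problem is to determine the size of the identified set above the threshold.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $i_0$ lie outside the groups, and let $h_w$ be the gain (5). For every bounded $u(x_{i_0})$, both $uh_w$ and $uh_wf_w$ are local. If a law with regression function $f_w$ has the same views as $\mu$, then $\mathbb E_\mu[uh_w(y-f_w)]=0$ for all such $u$. Hence $B_wp_\theta=0$, where
$$
B_wv=\int\chi_wv\prod_{i\ne i_0}dx_i,\qquad \chi_w=h_w(f_{w^*}-f_w)=\Gamma_w\bigl(Q_w(s_w)f_{w^*}-P_w(s_w)\bigr).
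$$
The operators $B_w:L^2(X)\to L^2(X_{i_0})$ are bounded and locally Lipschitz in $w$. By Assumption 1, $\chi_w=0$ almost everywhere only if $f_w=f_{w^*}$ almost everywhere.

Fix $w_0$ with $\chi_{w_0}\ne0$. The operator $B_{w_0}$ has infinite rank, since it maps $\overline{\chi_{w_0}}\mathbf 1_E(x_{i_0})$ to $\mathbf 1_E\int|\chi_{w_0}|^2\prod_{i\ne i_0}dx_i$ for every Borel set $E$. The closed span of the $u_n$ has codimension one. We can therefore select $k+1$ indices for which the vectors $B_{w_0}u_n$ are linearly independent. They remain uniformly independent on a compact neighborhood of $w_0$.

Fix the other coordinates of $\theta$. If $B_wp_\theta=B_{w'}p_{\theta'}=0$ for $w,w'$ in that neighborhood, then
$$
c_1|\theta-\theta'|\le\|B_w(p_\theta-p_{\theta'})\|=\|(B_w-B_{w'})p_{\theta'}\|\le C_1|w-w'|.
$$
The bad values of the $k+1$ selected coordinates thus form a Lipschitz image of a subset of $\mathbb R^k$, which is null. The bad event is closed, by compactness of the neighborhood, and has probability zero by Fubini's theorem. Countably many such neighborhoods cover $\{w:\chi_w\ne0\}$. ∎

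### A.2 Proof of Proposition 2

Whether time $t$ is the first occurrence of $H$ in its window is decided before sample $t$ is drawn. The sample selected for $H$ therefore has law $\mu$ and is independent of earlier windows.

Suppress the arguments $s_w,s_{w'}$. The expression
$$
(P_{w'}Q_w-P_wQ_{w'})(yQ_w-P_w)=Q_w^2Q_{w'}\,(f_{w'}-f_w)(y-f_w)
$$
is a sum of $N^3$ terms. Each is affine in $y$, polynomial of degree at most $3e$ in the embeddings, and multiplied by a real exponential whose exponent is a sum over modalities. Assign one group to each term, and cancel its exponent on that group as in (5). We obtain
$$
K_{w,w'}=\omega_{w,w'}(x)\,(f_{w'}-f_w)(y-f_w),\qquad \omega_{w,w'}\ge c_1>0.
$$
By the argument of Lemma 1, this is a finite sum of observable terms. Each term is bounded by $C_1(1+|y|)$ and is Lipschitz in $(w,w')\in\mathcal W_0^2$ with that constant.

Let $\hat K$ be the average of its estimates over $n$ windows, and put $\Delta=\sup_{w,w'}|\hat K_{w,w'}-\mathbb EK_{w,w'}|$. Such a finite-dimensional Lipschitz class, with a square-integrable envelope, has expected uniform deviation $O(n^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Hence $\mathbb E\Delta=O(n^{-1/2})$.

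Let $\hat w_n$ minimize $\max_{w'\in\mathcal W_0}\hat K_{w,w'}$ over $\mathcal W_0$. We have $\mathbb EK_{w^*,w'}=0$ and $\mathbb EK_{w,w^*}\ge c_1\|f_w-f_{w^*}\|_{L^2(\mu)}^2$. Therefore
$$
c_1\|f_{\hat w_n}-f_{w^*}\|_{L^2(\mu)}^2\le\hat K_{\hat w_n,w^*}+\Delta\le\max_{w'}\hat K_{w^*,w'}+\Delta\le2\Delta.\qquad∎
$$

### A.3 Proof of Proposition 3

As in A.2, $\hat\Psi_n$ is conditionally unbiased. Its conditional second moment is at most a constant $B^2$, since each of its finitely many terms is bounded by a multiple of $1+|y|$. With extrema taken over $\mathcal W_0\times X$, set
$$
\alpha=\lambda_{\min}(\mathbb Exx^{\mathsf T})\,\inf h_w\,\inf\sigma'(\langle w,x\rangle)>0,\qquad L=\sup h_w(x)\|x\|.
$$
The mean value theorem gives
$$
\langle w-w^*,\mathbb E\Psi(w)\rangle\le-\alpha\|w-w^*\|^2+L\delta\|w-w^*\|\le-\frac\alpha2\|w-w^*\|^2+\frac{L^2\delta^2}{2\alpha}.
$$
Projection does not increase the distance to $w^*$. Thus $u_n=\mathbb E\|w_n-w^*\|^2-L^2\delta^2/\alpha^2$ satisfies
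$$
u_{n+1}\le(1-\eta_n\alpha)u_n+\eta_n^2B^2.
$$
Both bounds follow by induction. The second uses $\frac{n}{(n+1)(n+2)}+\frac1{(n+2)^2}\le\frac1{n+2}$. ∎

### A.4 Proof of Lemma 2

Regard the operators in (9) as polynomials in $\nabla$. A point $\lambda$ is a common zero exactly when every transversal meets $G_\lambda$. Equivalently, $[d]\setminus G_\lambda$ is not a transversal, which means that $G_\lambda$ contains some $H\in\mathcal H$. The spaces $V_i$, $i\in H$, span $\mathbb R^r$, so each $H$ allows at most one $\lambda$. The common zero set is therefore finite.

It follows that the generated ideal has finite codimension in $\mathbb C[\nabla]$, so the derivatives of a solution span a finite-dimensional space. Decompose this space into joint generalized eigenspaces of the partial derivatives. The eigenvalues lie in the zero set, and the component at $\lambda$ is a polynomial times $e^{\lambda\cdot s}$. Each component solves (9).

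Now suppose all $V_i=\mathbb R^r$. Let $I_0\subset G_\lambda$ be a smallest transversal of $\mathcal H_{G_\lambda}$. Then $I_0\cup([d]\setminus G_\lambda)$ is a transversal of $\mathcal H$. For $i\notin G_\lambda$, choose $v_i$ with $v_i\cdot(\lambda-\zeta_i)\ne0$. These factors are injective on polynomial multiples of $e^{\lambda\cdot s}$ and can be cancelled. The remaining factors show that all derivatives of order $|I_0|=\tau(G_\lambda)$ of the coefficient vanish. ∎

### A.5 Proof of Lemma 3

Let $\mathcal O$ be the ring of holomorphic germs at $s_0$, with maximal ideal $\mathfrak n$. Let $\mathcal D$ be the ring of polynomials in the $\partial_{i,v}$, $i\in U$, with coefficients in $\mathcal O$ and the rule $\partial_{i,v}a=a\partial_{i,v}+v\cdot\nabla a$.

The sum map $\bigoplus_{i\in U}V_i\to\mathbb R^r$ is onto. Choose a linear section, and let $\partial=(\partial_1,\dots,\partial_r)$ be the corresponding derivatives. Let $\xi$ denote the derivatives along a basis of the kernel. The $\xi$ are central in $\mathcal D$, and
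$$
\partial_{i,v}=v\cdot\partial-v\cdot\zeta_i(\xi)
$$
for some linear maps $\zeta_i$. Every element of $\mathcal D$ has a unique expression $\sum_\beta a_\beta\partial^\beta$ with $a_\beta\in\mathcal R:=\mathcal O[\xi]$.

Let $\mathcal J$ be the left ideal generated by all the products $D$ and $DF$ allowed in (10), and put $\mathcal M=\mathcal D/\mathcal J$. We must show that $\mathcal M=0$.

**Step 1: finite generation.** At $\xi=0$, the operators $D$ are homogeneous polynomials in $\partial$. By the first paragraph of A.4, applied to $\mathcal H_U$, their only common zero is the origin. By the Nullstellensatz, for some $n$ every monomial of degree $n$ can be written as
$$
\partial^\beta=\sum_Dc_D(\partial)\,D|_{\xi=0},
$$
with $c_D$ homogeneous of degree $n-\deg D$. Then $\partial^\beta-\sum_Dc_DD$ has degree less than $n$ in $\partial$, with coefficients in $\mathbb C[\xi]$. By induction on the degree, the monomials of degree less than $n$ generate $\mathcal M$ over $\mathcal R$.

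**Step 2: a nonzero fiber gives a mode.** Fix a complex point $\xi^0$, and let $\mathfrak m=(\mathfrak n,\xi-\xi^0)\subset\mathcal R$. Suppose $\mathcal M\ne\mathfrak m\mathcal M$. Then there is a nonzero linear functional $\ell$ on $\mathcal D$ with
$$
\ell(\mathcal J)=0,\qquad \ell(aE)=a(s_0,\xi^0)\,\ell(E)\quad(a\in\mathcal R,\ E\in\mathcal D).
$$
Define the formal series $q=\sum_\beta\ell(\partial^\beta)(s-s_0)^\beta/\beta!$. For every $E\in\mathcal D$,
$$
\ell(E)=\bigl(E|_{\xi=\xi^0}\,q\bigr)(s_0).
$$
In particular, $q\neq0$. Taking $E=\partial^\beta D$ and $E=\partial^\beta DF$ for all $\beta$ shows that every $D|_{\xi=\xi^0}$ annihilates both $q$ and $Fq$.

Set $\zeta_i=\zeta_i(\xi^0)$ for $i\in U$, and $\zeta_i=0$ otherwise. Every transversal of $\mathcal H$ meets $U$ in a transversal of $\mathcal H_U$, so $q$ and $Fq$ solve (9). By Lemma 2, they are the Taylor series of exponential polynomials $Q\not\equiv0$ and $P$. Analyticity gives $QF=P$ on $\mathbb R^r$. This is a mode, contrary to the hypothesis.

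**Step 3: the module vanishes.** The finitely generated $\mathbb C[\xi]$-module $\mathcal M/\mathfrak n\mathcal M$ has zero fiber at every maximal ideal, so it is zero. By Nakayama's lemma, some $a\in1+\mathfrak n\mathcal R$ annihilates $\mathcal M$.

Let $\mathcal R'$ be the finite free $\mathcal O$-module of polynomials in $\xi$ of degree at most $\deg_\xi a$. Let $\mathcal A\subset\mathcal R'$ consist of those that annihilate $\mathcal M$. This submodule is closed under differentiation in $s$, because $\partial b/\partial s_j=\partial_jb-b\partial_j$ in $\mathcal D$. Hence, for every $n$, it contains
$$
\sum_{|\beta|<n}\frac{(s_0-s)^\beta}{\beta!}\,\frac{\partial^\beta a}{\partial s^\beta}\ \equiv\ a(s_0,\xi)=1\pmod{\mathfrak n^n\mathcal R'}.
$$
Krull's intersection theorem over the Noetherian local ring $\mathcal O$ gives $\bigcap_n(\mathcal A+\mathfrak n^n\mathcal R')=\mathcal A$. Thus $1\in\mathcal A$ and $\mathcal M=0$, which proves (10). Since $F$ and the $D_l$ are real, taking real parts gives an identity with real coefficients. ∎

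### A.6 Proof of Lemma 4

By Assumption 3, on some open set $O_i\subset X_i$ the encoder $\varphi_i$ is a coordinate projection in a smooth chart. There are therefore commuting smooth vector fields $Y_{i,v}$ on $O_i$, linear in $v\in V_i$, with $Y_{i,v}\varphi_i=v$. Choose $\psi_i\in C_c^\infty(O_i)$ of integral one, and define
$$
A_i\rho=\psi_i(x_i)\int\rho\,dx_i,\qquad A_H=\prod_{i\in H}A_i,\qquad \Pi=\prod_{H\in\mathcal H}(1-A_H).
$$
The $A_i$ are commuting projections, and $\mathcal Z=\bigcap_{H\in\mathcal H}\ker A_H$. Hence $\Pi$ takes values in $\mathcal Z$.

For $U\subset[d]$, let $\mathcal E_U$ be the space of bounded Borel functions that

- vanish unless $x_i\in\operatorname{supp}\psi_i$ for all $i\in U$, and
- are smooth in $x_U$, with each derivative in $x_U$ bounded on $X$.

Thus $\mathcal E_\emptyset$ contains all bounded Borel functions. Multiplication by $f$ preserves $\mathcal E_U$, and $A_i$ maps $\mathcal E_U$ into $\mathcal E_{U\cup\{i\}}$.

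**Step 1: masks inside $U$.** We claim that every $\rho\in\mathcal E_U$ can be written as
$$
\rho=b+fa,\qquad a,b\in\mathcal E_U,\qquad A_Ha=A_Hb=0\ \text{ for }H\in\mathcal H_U. \tag{12}
$$
If $\mathcal H_U$ is empty, take $b=\rho$ and $a=0$.

Otherwise, cover the compact closure of $s(X)$ by finitely many neighborhoods from Lemma 3. Multiply the identities on the left by a smooth partition of unity in $s$, and add them. This gives (10) on the whole range of $s$, with smooth, compactly supported coefficients.

Substitute $Y_{i,v}$ for $\partial_{i,v}$, treating $x_{U^c}$ as a parameter. The commutation rules are unchanged, so the identity holds on $\prod_{i\in U}O_i$. Transposing with respect to Lebesgue measure gives
$$
\rho=\sum_lD_l^{\mathsf t}R_l^{\mathsf t}\rho+f\sum_lD_l^{\mathsf t}(R_l')^{\mathsf t}\rho.
$$
All these operators preserve $\mathcal E_U$. Every $H\in\mathcal H_U$ meets the transversal defining $D_l$ at some index $i$. Factors belonging to different modalities commute, so $Y_{i,v_i}^{\mathsf t}$ can be placed outermost. Since $\int Y_{i,v_i}^{\mathsf t}u\,dx_i=0$ for $u$ compactly supported in $O_i$, both sums are annihilated by $A_H$. This proves (12).

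**Step 2: the remaining masks.** We prove $\mathcal E_U\subset\mathcal Z+f\mathcal Z$ by downward induction on $|U|$. With $a,b$ from (12),
$$
\rho=\Pi b+f\,\Pi a+(b-\Pi b)+f(a-\Pi a).
$$
The factors of $\Pi$ with $H\subset U$ fix $a$ and $b$. Expanding the other factors shows that $a-\Pi a$ and $b-\Pi b$ are sums of terms, each averaged in some modality outside $U$. Each term lies in $\mathcal E_{U'}$ for some $U'\supsetneq U$, and so does its product with $f$. There are no such terms when $U=[d]$. Otherwise the induction hypothesis applies to them.

**Step 3: norm bound and perturbation.** The case $U=\emptyset$ shows that $(a,b)\mapsto b-fa$ maps $\mathcal Z^2$ onto the bounded Borel functions. Both are Banach spaces in sup norm. By the open mapping theorem, each $\rho$ has a preimage with $\|a\|_\infty,\|b\|_\infty\le C_0\|\rho\|_\infty$.

Starting from $\rho_0=\rho$, choose such preimages $b_n-fa_n=\rho_n$, and put $\rho_{n+1}=(g-f)a_n$. Then $\|\rho_n\|_\infty\le2^{-n}\|\rho\|_\infty$ and $b_n-ga_n=\rho_n-\rho_{n+1}$. The sums $a=\sum_na_n$ and $b=\sum_nb_n$ have the required properties. ∎

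### A.7 Proof of Theorem 1

**A mode makes $f$ resolvable.** Let $z_i$ range over the affine hull of $\varphi_i(X_i)$. For $q=Q$ or $q=P$, system (9) says that
$$
q\Bigl(\sum_iz_i\Bigr)\exp\Bigl(-\sum_i\zeta_i\cdot z_i\Bigr)
$$
is annihilated by $\prod_{i\in I}\partial_{i,v_i}$ for every transversal $I$. Let $E_i$ freeze $z_i$ at a base point, and expand this function using
$$
1=\sum_{I\subset[d]}\ \prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i.
$$
If $I$ is a transversal, its term is an integral of a vanishing mixed derivative. If it is not, its term is independent of $z_H$ for some $H\in\mathcal H$. Substituting $z_i=\varphi_i(x_i)$ shows that $h$ and $hf$ are local. Finally, $s$ is a submersion on $\prod_iO_i$ and $Q\not\equiv0$, so $h$ is nonzero on a set of positive measure.

**Resolvability excludes a ball.** Take $h$ real. If a regular law $\mu'$ with the same views as $\mu$ has regression function $f+th$, then
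$$
0=\mathbb E_\mu[h(y-f)]=\mathbb E_{\mu'}[h(y-f)]=t\,\mathbb E_{\mu'}h^2.
$$
By (3), the last expectation is positive, so $t=0$.

**Without a mode there is a ball.** Let $\bar\kappa_0\ne\bar\kappa_1$ be the means in (3). For $g$ near $f$, Lemma 4 solves (8) with $a,b\in\mathcal Z$ of norm $O(\|g-f\|_\infty)$. Define $a_0,a_1\in\mathcal Z$ by
$$
a_0+a_1=a,\qquad \bar\kappa_0a_0+\bar\kappa_1a_1=b,
$$
and put
$$
\mu_g=\mu+a_0(x)\,dx\otimes\kappa_0+a_1(x)\,dx\otimes\kappa_1.
$$
If $\|g-f\|_\infty$ is small enough, then $\|a_0\|_\infty,\|a_1\|_\infty\le c/2$. By (3), $\mu_g$ is nonnegative, satisfies (3) with $c/2$, and obeys (11). Since $a_0,a_1\in\mathcal Z$, it has mass one and the same views as $\mu$. Its input density $p+a$ is bounded and positive. By (8), its regression function is $(fp+b)/(p+a)=g$.

Regular laws with regression function $f$ exist, for example uniform inputs with Gaussian noise. The last two paragraphs therefore show that $f$ is not resolvable when there is no mode. Thus (a) holds if there is a mode, and (b) holds otherwise. ∎

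### A.8 Proof of Theorem 2

(i) If $F$ splits, Lemma 1 gives a gain, which is not almost everywhere zero by the argument in A.7. Conversely, take a mode. The sets $G_\lambda=\{i:\zeta_i=\lambda\}$ are disjoint. By Lemma 2, the coefficients of $P$ and $Q$ at $\lambda$ have degree less than $\tau(G_\lambda)$. Hence $F$ splits.

(ii) A mode includes a representation, and none exists.

(iii) Let $Q_0F=P_0$ be the representation defining $\Lambda$, and suppose that $QF=P$ belongs to a mode. Then $QP_0=PQ_0$. Multiplication by $P_0$ or $Q_0$ preserves the coset of each frequency modulo $\Lambda$, so this identity holds separately on each coset.

Choose a coset on which the part $Q'$ of $Q$ is nonzero, and let $P'$ be the corresponding part of $P$. Then $Q'F=P'$, so $P'$ and $Q'$ together have at least $N(F)$ frequencies. If $\lambda\ne\lambda'$ are two of them and $i\in G_\lambda\cap G_{\lambda'}$, then $\lambda-\lambda'\in\Lambda$ annihilates $V_i$, which is excluded. The sets $G_\lambda$ are therefore disjoint, and each contains a member of $\mathcal H$ by Lemma 2. This gives $\nu(\mathcal H)\ge N(F)$, a contradiction. ∎

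### A.9 The frequency numbers in Table 1

A representation with one frequency is the same as a rational expression for $F$. The logistic and exponential links are not rational, and each has a representation with frequencies $0$ and $1$.

**One hidden layer.** Let $F=v_0+\sum_{j\le r}v_j\sigma(s_j)$ with $v_1,\dots,v_r\ne0$. Here $\sigma$ is tanh, the sigmoid, or the SiLU function $se^s/(1+e^s)$. The common denominator $\prod_j(1+e^{\gamma s_j})$, with $\gamma=2$ for tanh and $\gamma=1$ otherwise, gives a representation with frequencies $\{0,\gamma\}^r$.

Conversely, let $QF=P$. The identity extends meromorphically to $\mathbb C^r$. For each $j$, the function $F$ has poles on infinitely many hyperplanes $s_j=\text{const}$, and $Q$ vanishes on all of them. Group the terms of $Q$ by their frequency coordinates other than the $j$th. By linear independence of exponential monomials, each group vanishes on these hyperplanes. A single nonzero polynomial times an exponential cannot do so.

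Thus, for each $j$, every frequency of $Q$ has a partner that differs from it only in coordinate $j$. A nonempty finite set with this property has at least $2^r$ points. Indeed, its last coordinate takes at least two values, and each slice has the same property in dimension $r-1$. Hence $N(F)=2^r$.

**Heads with no representation.** If $QF=P$, restrict to a line parallel to the first axis on which $Q\not\equiv0$. On that line, $F$ extends to a meromorphic quotient of entire functions of exponential type. Each remaining head contradicts this.

- The probit function $\Phi(s)$ and the GELU function $s\Phi(s)$ are entire. By Lindelöf's theorem, an entire quotient of functions of exponential type has exponential type. Both grow faster than any exponential along the imaginary axis.
- The derivative of softplus is the sigmoid, which has residue $1$ at $i\pi$. The derivative of a meromorphic function has zero residues.
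- If $F=1/(1+e^{-v\tanh s-c})$ with $v\ne0$ were meromorphic, then $1/F-1=e^{-v\tanh s-c}$ would be too. This function has an essential singularity at $i\pi/2$.

In each case $N(F)=\infty$. ∎
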